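\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}

\title{Exact DoS Resiliency Analysis of Linear Networked Control Systems: The Growth Rate of the $\mathcal{L}_2$-Gain in the Jamming Budget}
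\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how fast the performance of a linear Networked Control System (NCS) degrades as Denial-of-Service (DoS) attacks become burstier. The output is sampled periodically, packets are time-stamped, and the variable delays may have any finite bound. The jammer may destroy at most $\sigma+\rho k$ of any $k$ consecutive packets. We identify the critical ratio $\rho^\star$ below which, and only below which, the loop is exponentially stable at a rate independent of $\sigma$. For $\rho<\rho^\star$, we prove that the worst-case $\mathcal{L}_2$-gain is either constant or equal to $e^{\theta\sigma}$ up to a factor polynomial in $\sigma$, and we give a formula for $\theta$. The polynomial factor is absent under a uniqueness condition, which holds when $\theta>0$, one output is measured, and delays do not exceed the sampling period. For fixed $\sigma$ and rational $\rho$, we also give linear matrix inequality conditions that are necessary and sufficient for exponential input-to-state stability with a strict gain bound. Examples are solved in closed form.
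\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{N}{etworked} Control Systems (NCSs) close their loops over a communication channel, so the controller works with measurements that are sampled, late, or missing \cite{hespanha}. A Denial-of-Service (DoS) attack aggravates these effects, since the lost packets are then chosen by an adversary. A resiliency analysis should tell how much jamming a given loop survives and how much performance is lost under it.

Deterministic models of jamming are compared in \cite{comparison}. The simplest one bounds the maximum allowable number of successive packet dropouts (MANSD). Richer ones bound the long-run share of jamming and allow a finite excess over it \cite{depersis,cetinkaya}. We call this excess the \emph{budget}.

Merco, Ferrante, and Pisu \cite{merco} give sufficient Lyapunov conditions, and linear matrix inequalities (LMIs), for exponential input-to-state stability and an $\mathcal{L}_2$-gain bound. They assume a MANSD and delays of at most one sampling period, and they leave less conservative attack models to future work. For budgeted attacks, De Persis and Tesi \cite{depersis}, Dolk et al.\ \cite{dolk}, and Feng and Tesi \cite{fengtesi} give sufficient stability conditions. Arguments of this type yield upper estimates that are exponential in the budget, with an exponent set by the chosen Lyapunov function. In the theory of switched systems, Della Rossa and Tanwani \cite{dellarossa} characterize, under average dwell time, a stability notion with such an exponential estimate built in. Chitour et al.\ \cite{chitourL2} characterize finiteness of the $\mathcal{L}_2$-gain. For switching constrained by a fixed finite graph, Lee and Dullerud \cite{lee} give exact LMI conditions for the gain, and Lang et al.\ \cite{lang} apply graph-based performance LMIs to weakly hard constraints. Such a graph has to grow with the budget. Growth rates of matrix products are studied under frequency constraints in \cite{kozyakinfreq}, and through convexity in \cite{breuillard}. To our knowledge, the true growth rate of the gain in the budget has not been determined.

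In this letter, we keep the linear loop of \cite{merco} and enlarge its network model in two ways. The jammer has a ratio $\rho$ and a budget $\sigma$, which includes the MANSD model. The maximum allowable delay (MAD) is any finite number, so time-stamped packets may arrive out of order.

We obtain two theorems. Theorem~\ref{th:main} is the main one. It locates the critical ratio and shows that, below it, the worst-case gain is either constant or of order $e^{\theta\sigma}$ up to a polynomial factor. The exponent $\theta$ is an alternating sum of zeros of convex functions, one function for each irreducible part of the loop. No irreducibility or minimality is assumed. The alternating sum reflects the shape of the worst attack, which may spend its budget on one part of the loop, recover it while the disturbance lingers in a slow part, and spend it again. Theorem~\ref{th:lmi} treats a fixed budget and a rational ratio, and it replaces the sufficient conditions of \cite{merco} by necessary and sufficient ones. It adapts the ideas of \cite{lee,ahmadi} to budgets, a continuum of delays, and intersample behavior.

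Section II sets up the model and the problem. Section III states and proves the two theorems. Section IV shows how to approximate the critical ratio and $\theta$ through LMIs that do not involve the budget. Section V works out examples, and Section VI concludes.

\subsubsection*{\textbf{Notation}}
We write $\N_0$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for $\mathcal{L}_2$ norms and induced norms. The set $\mathcal{S}^n_+$ consists of the symmetric positive definite $n\times n$ matrices, and inequalities between matrices are in the semidefinite order. A \emph{word} $v=a_0\cdots a_{k-1}$ is a finite, possibly empty, string of length $|v|=k$. Its \emph{subwords} are its blocks of consecutive letters. Given matrices $F_a$, we set $F_v:=F_{a_{k-1}}\cdots F_{a_0}$. The positive constants $c$ and $C$ may change from line to line. In Theorem~\ref{th:main} and its proof they depend on the loop, the MAD, and $\rho$, but never on $\sigma$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $\sigma$.

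\section{Problem Statement}
\subsection{Description}
The plant and the controller are
\begin{align*}
\mathcal{P}&:\quad \dot x_p=A_px_p+B_pu+W\omega,\qquad y=C_px_p,\\
\mathcal{K}&:\quad \dot x_c=A_cx_c+B_c\hat y,\qquad u=C_cx_c+D_c\hat y,
\end{align*}
where $\omega$ is a disturbance and $y,\hat y\in\R^{n_y}$. With $z:=(x_p,x_c)$, the loop and its performance output read
\begin{equation}\label{eq:loop}
\dot z=Az+B\hat y+\bar W\omega,\quad y_o=C_oz,\qquad
A:=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\ 
B:=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\ 
\bar W:=\begin{bmatrix}W\\0\end{bmatrix}.
\end{equation}
Packet $k$ carries $y(t_k)$, where $t_k=kT_s$. It is either lost or delivered after a delay in $[0,T_{mad}]$, where $0\le T_{mad}<\infty$. A zero order hold sets $\hat y$ to the most recently taken sample among those received.

Given $\rho\in[0,1)$ and $\sigma\ge0$, an attack is \emph{admissible} if, for every $k$,
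\begin{equation}\label{eq:budget}
\text{at most $\sigma+\rho k$ of any $k$ consecutive packets are lost.}
\end{equation}

\begin{remark}\label{rem:mansd}
The attacks with MANSD equal to $\Delta$ are exactly those admissible for $\rho=\sigma=\Delta/(\Delta+1)$. Indeed, for these values \eqref{eq:budget} says that a window with $s$ deliveries contains at most $\Delta(s+1)$ losses. Taking also $T_{mad}\le T_s$ gives the setting of \cite{merco}.
\end{remark}

\subsection{Problem Statement}
Let $\Gamma(\rho,\sigma)$ be the supremum of $\|y_o\|/\|\omega\|$ over all nonzero $\omega\in\mathcal{L}_2$, all admissible attacks, and all delays, for zero initial state.

\begin{problem}\label{prob}
Given $\mathcal{P}$, $\mathcal{K}$, $T_s$, and $T_{mad}$:
\begin{enumerate}[({P}1)]
\item find the ratios $\rho$ for which the loop is exponentially stable for every $\sigma$, at a rate independent of $\sigma$;
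\item for these ratios, find the growth rate of $\Gamma(\rho,\sigma)$ in $\sigma$;
\item for given $\rho$, $\sigma$, and $\gamma$, find LMI conditions that hold exactly when the loop is exponentially input-to-state stable and $\Gamma(\rho,\sigma)<\gamma$.
\end{enumerate}
\end{problem}

\subsection{Hybrid Modeling}
We describe the flows and jumps of one sampling period at a time, combining lifting \cite{bamieh} with a buffer of past samples in the spirit of \cite{cloosterman}. Let $q\in\N_0$ be the least integer with $T_{mad}\le(q+1)T_s$. At time $t_k$, packet $k-i$ has \emph{age} $i$. A packet is \emph{pending} if it is not lost, has not arrived, and is more recent than the held sample. The ages of the pending packets form a subset of $\{1,\dots,q\}$, which we call a \emph{node}.

The behavior of the network on $[t_k,t_{k+1}]$ is an \emph{event} $a$. It consists of:
\begin{itemize}
\item the current node $a^-$;
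\item a bit $N(a)$, equal to $1$ if packet $k$ is lost. We put $\cQ':=a^-$ if $N(a)=1$ and $\cQ':=a^-\cup\{0\}$ otherwise;
\item a possibly empty list of updates $(i_1,d_1),\dots,(i_\nu,d_\nu)$, with $i_1>\dots>i_\nu$ in $\cQ'$ and $0\le d_1\le\dots\le d_\nu\le T_s$. The update $(i,d)$ sets $\hat y$ to $y(t_{k-i})$ at time $t_k+d$.
\end{itemize}
If $q\in\cQ'$, we require $\nu\ge1$ and $d_1\le T_{mad}-qT_s$. The next node is $a^+:=\{i+1: i\in\cQ',\ i<i_\nu\}$, with $i_\nu:=\infty$ for the empty list. The set $\cE$ of events is a finite disjoint union of compact polytopes with coordinates $d_1,\dots,d_\nu$.

A finite or infinite sequence of events is a \emph{path} if $a_k^+=a_{k+1}^-$ for all $k$. Every pattern of losses and delays produces a path. Conversely, a path is realized by delivering the listed packets at the listed times and giving the delay $T_{mad}$ to the overtaken ones. Any initial node is allowed. Every node can be left without loss, through the update $(0,0)$. Every node is also the end of an event without updates. If $T_{mad}\le T_s$, there is one node, and an event is either a loss, denoted by $\star$, or a delay $d\in[0,T_{mad}]$.

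Let $\xi_k\in\R^n$ collect $z(t_k)$, the value of $\hat y$ before the updates of $a_k$, and $y(t_{k-1}),\dots,y(t_{k-q})$. Let $\omega_k$ and $y_{o,k}$ be the restrictions of $\omega$ and $y_o$ to $[t_k,t_{k+1}]$, viewed in $\mathcal{L}_2[0,T_s]$. On this interval $\hat y$ is a step function whose values are linear in $\xi_k$. Integrating \eqref{eq:loop} therefore gives
\begin{equation}\label{eq:lifted}
\xi_{k+1}=F_{a_k}\xi_k+G\omega_k,\qquad y_{o,k}=H_{a_k}\xi_k+D\omega_k,
\end{equation}
with bounded linear operators $F_a$, $H_a$, $G$, $D$. The first two are Lipschitz in $a$ on each polytope. The last two do not depend on $a$, because $\omega_k$ does not affect the samples used in period $k$.

For a word $v$ of events, let $N(v)$ be its number of losses and put $S(v):=N(v)-\rho|v|$. Note that $|S(a)|\le1$ for each event. A path is admissible if $S(v)\le\sigma$ for all its subwords. Equivalently, the \emph{spent budget}
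\begin{equation}\label{eq:b}
b_0=0,\qquad b_{k+1}=\max\{0,\,b_k+S(a_k)\}
\end{equation}
stays in $[0,\sigma]$.

Finally, we encode the nodes into matrices of size $\bar n:=2^qn$, as in \cite{kozyakinlift}. Index the blocks by nodes. Let $\bF_a$ have $F_a$ in block $(a^+,a^-)$ and zeros elsewhere. Let the block row $\bH_a$ have $H_a$ in position $a^-$ and zeros elsewhere, and let the block column $\bG$ have $G$ in every position. Then $\|\bF_v\|=\|F_v\|$ for nonempty paths $v$, and $\bF_v=0$ if $v$ is not a path. Likewise, $\bH_a\bF_v\bG$ equals $H_aF_vG$ if $va$ is a path and vanishes otherwise.

\section{Main Results}
\begin{definition}\label{def:eiss}
The NCS is \emph{exponentially input-to-state stable} (eISS) for $(\rho,\sigma)$ if there are $C,\varepsilon>0$ such that $|\xi_k|\le C(e^{-\varepsilon k}|\xi_0|+\|\omega\|_\infty)$ along all admissible paths. Its \emph{growth rate} is
\[
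\Lambda(\rho,\sigma):=\lim_{k\to\infty}\tfrac1k\log\sup\{\|F_v\|: v\text{ an admissible path},\ |v|=k\}.
\]
The NCS is \emph{resilient at ratio $\rho$} if $\sup_\sigma\Lambda(\rho,\sigma)<0$.
\end{definition}

The limit exists by submultiplicativity. By variation of constants, eISS is equivalent to $\Lambda(\rho,\sigma)<0$. On $[t_k,t_{k+1}]$, both $z$ and $\hat y$ are bounded by a multiple of $|\xi_k|+\|\omega\|_\infty$, so eISS also controls the intersample behavior. By superposition, it implies $\|y_o\|\le C|\xi_0|+\Gamma(\rho,\sigma)\|\omega\|$.

Let $\fA$ be the complex matrix algebra generated by $I$ and the $\bF_a$. Wedderburn's structure theorem and principal theorem \cite{pierce} give a decomposition into subspaces
\begin{equation}\label{eq:wedderburn}
\fA=\fS_1\oplus\dots\oplus\fS_r\oplus\fN
\end{equation}
with the following properties. The set $\fN$ is a two-sided ideal with $\fN^{\bar n}=0$. Each $\fS_i$ is a subalgebra isomorphic to a full complex matrix algebra, and $\fS_i\fS_j=0$ for $i\ne j$. The units $E_i$ of the $\fS_i$ sum to $I$. The projections $\pi_i:\fA\to\fS_i$ are algebra homomorphisms. Concretely, if the $\bF_a$ are put in block triangular form with irreducible diagonal blocks, the $\pi_i$ are these blocks, listed once up to similarity. We abbreviate $\pi_i(v):=\pi_i(\bF_v)$, so the empty word is mapped to $E_i$.

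For $\mu\ge0$, define
\begin{equation}\label{eq:psi}
p_i(\mu):=\lim_{k\to\infty}\tfrac1k\log\max_{v\in\cE^k}e^{-\mu N(v)}\|\pi_i(v)\|,\qquad
\psi_i(\mu):=p_i(\mu)+\rho\mu .
\end{equation}
Thus $e^{p_i(\mu)}$ is the joint spectral radius of block $i$ when each loss is penalized by $e^{-\mu}$. We call $i$ \emph{null} if $\pi_i(a)=0$ for all events, in which case $p_i\equiv-\infty$. Otherwise $p_i$ is finite and convex, by Lemma~\ref{lem:extremal} below. Put
\[
h(\rho):=\max_i\inf_{\mu\ge0}\psi_i(\mu),\qquad
\rho^\star:=\min_i\sup_{\mu>0}\frac{-p_i(\mu)}{\mu}.
\]
As a function of $T_{mad}$, the number $\rho^\star$ will turn out to be the exact trade-off curve between jamming ratio and delay.

Suppose that $0<\rho<\min\{1,\rho^\star\}$. Each set $\{\mu\ge0:\psi_i(\mu)<0\}$ is then an interval with endpoints $m_i<M_i\le\infty$. If $M_i=\infty$, we \emph{truncate} it, that is, we replace it by $1+\bar n\max_jm_j$. Let
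\[
g_i(t):=m_it\ \text{ for }t\ge0,\qquad g_i(t):=M_it\ \text{ for }t\le0 .
\]
Informally, block $i$ is amplified by $e^{m_i}$ per unit of budget spent, and attenuated by $e^{-M_i}$ per unit recovered.

\begin{definition}\label{def:theta}
A sequence of indices $(i_1,\dots,i_\ell)$ is an \emph{active chain} if, for some event $a$,
\[
\bH_a\,\fS_{i_\ell}\,\fN\,\fS_{i_{\ell-1}}\cdots\fN\,\fS_{i_1}\,\bG\ne\{0\}.
\]
This forces $\ell\le\bar n$. For such a chain and $u=(u_0,\dots,u_\ell)\in\R^{\ell+1}$, put $\varphi(u):=\sum_{j=1}^\ell g_{i_j}(u_j-u_{j-1})$. A \emph{profile} is a vector $\chi\in\{0,1\}^{\ell+1}$, and its \emph{value} is $\varphi(\chi)$. We let $\theta\ge0$ be the largest value over all active chains and all profiles.
\end{definition}

An active chain is a route from $\omega$ to $y_o$ through the blocks. A profile records whether the budget is intact ($0$) or exhausted ($1$) at each stage of the route. If positive, $\theta$ is an alternating sum $m_i-M_{i'}+m_{i''}-\cdots$ along a subsequence of an active chain. If the $\bF_a$ are irreducible and an active chain exists, then $\theta=m_1$.

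The next result answers (P1) and (P2).

\begin{theorem}\label{th:main}
Let $0\le T_{mad}<\infty$ and $\rho\in(0,1)$.
\begin{enumerate}[($i$)]
\item For all $\sigma$, $\Lambda(\rho,\sigma)\le h(\rho)$. If $h(\rho)$ is finite, then $\Lambda(\rho,\sigma)\ge h(\rho)-C/\sigma$ for all large $\sigma$. In particular, the NCS is resilient at ratio $\rho$ if and only if $\rho<\rho^\star$.
\item Let $\rho<\rho^\star$. If there is no active chain, then $\Gamma(\rho,\sigma)=\|D\|$ for all $\sigma$. Otherwise, for all large $\sigma$,
\begin{equation}\label{eq:law}
c\,e^{\theta\sigma}\le\Gamma(\rho,\sigma)\le C\sigma^{\bar n+1}e^{\theta\sigma}.
\end{equation}
\item In the latter case, if no active chain has two profiles of value $\theta$, then $\Gamma(\rho,\sigma)\asymp e^{\theta\sigma}$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. Fix a finite set $\cW$ of words whose products $\bF_w$ span $\fA$, and let $L\ge1$ bound their lengths. In a full matrix algebra, $Y\fS_iX\ne\{0\}$ whenever $X,Y\ne0$. By compactness, there is $c_0>0$ such that
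\begin{equation}\label{eq:quasi}
\max_{w\in\cW}\|Y\pi_i(w)X\|\ge c_0\|X\|\|Y\|\qquad\forall X,Y\in\fS_i .
\end{equation}
This is the quasi-multiplicativity property of irreducible families; see \cite{feng}. The first lemma is a standard consequence of it, with the dependence on $\mu$ made explicit.

\begin{lemma}\label{lem:extremal}
Let $i$ be non-null. Then $p_i$ is finite, convex, nonincreasing, and $1$-Lipschitz. Moreover, there is $c_1>0$ such that the following holds for each $\mu\ge0$, with $K_\mu:=e^{c_1(1+\mu)}$. Every word $v$ satisfies
\begin{equation}\label{eq:up}
\|\pi_i(v)\|\le K_\mu\,e^{\mu S(v)+\psi_i(\mu)|v|},
\end{equation}
and there is an infinite path $\alpha^\mu$ whose subwords $v$ satisfy
\begin{align}
\|\pi_i(v)\|&\ge K_\mu^{-2}\,e^{\mu S(v)+\psi_i(\mu)|v|},\label{eq:low}\\
(\mu-\mu')S(v)&\le\log(K_\mu^2K_{\mu'})+\big(\psi_i(\mu')-\psi_i(\mu)\big)|v|\qquad\forall\mu'\ge0.\label{eq:drift}
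\end{align}
\end{lemma}

\begin{proof}
Take $a$ with $\pi_i(a)\ne0$. Joining $j$ copies of $a$ through \eqref{eq:quasi} gives a word of length between $j$ and $j(L+1)$ and of norm at least $c^j$. Hence $p_i(0)>-\infty$. The stated properties of $p_i$ now follow from \eqref{eq:psi} and $0\le N(v)\le|v|$.

Put $f(v):=\|\pi_i(v)\|e^{-\mu N(v)-p_i(\mu)|v|}$ and $f_k:=\max_{|v|=k}f(v)$. Then $f$ is submultiplicative and $k^{-1}\log f_k\to0$. By Fekete's lemma, $f_k\ge1$. Choose $c_1$, independently of $\mu$, so that $K_\mu\ge\|E_i\|$ and $K_\mu\ge c_0^{-1}e^{L\mu+L|p_i(0)|}$. By \eqref{eq:quasi}, for any $v,v'$ some $w\in\cW$ gives $f(vwv')\ge f(v)f(v')/K_\mu$. If $f(v)>K_\mu$, joining copies of $v$ would contradict $k^{-1}\log f_k\to0$. This proves \eqref{eq:up}.

If a word $v'vv''$ attains $f_k$, then $1\le f(v')f(v)f(v'')\le K_\mu^2f(v)$. So all its subwords satisfy \eqref{eq:low}. Since $\cE$ is compact and $f$ is continuous, a letterwise limit of such words is an infinite sequence $\alpha^\mu$ with the same property. It is a path because its products are nonzero. Comparing \eqref{eq:low} at $\mu$ with \eqref{eq:up} at $\mu'$ gives \eqref{eq:drift}.
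\end{proof}

For a null index, \eqref{eq:up} holds trivially with any real number in place of $\psi_i(\mu)$, and we use it in this sense.

The second lemma extends \eqref{eq:quasi} to chains. It shows that amplifications obtained in different blocks can be multiplied, with no cancellation by the off-diagonal terms.

\begin{lemma}\label{lem:connect}
For each active chain $(i_1,\dots,i_\ell)$ there are an event $a$ and $c>0$ with the following property. For all words $v_1,\dots,v_\ell$ there are $w_0,\dots,w_\ell\in\cW$ such that $v:=w_0v_1w_1\cdots v_\ell w_\ell$ satisfies
\[
\|\bH_a\bF_v\bG\|\ge c\prod_{j=1}^\ell\|\pi_{i_j}(v_j)\| .
\]
\end{lemma}

\begin{proof}
Take $a$ as in Definition~\ref{def:theta}. For $Y=(Y_0,\dots,Y_\ell)\in\fA^{\ell+1}$, define a linear map on $\fA^{\otimes\ell}$ by
\[
\Psi_Y(X_1\otimes\dots\otimes X_\ell):=\bH_aY_\ell X_\ell\cdots Y_1X_1Y_0\bG .
\]
Let $\fK:=\bigcap_Y\ker\Psi_Y$. This is a two-sided ideal, since left and right multipliers of the $X_j$ can be absorbed into $Y$. Because the chain is active, $E:=E_{i_1}\otimes\dots\otimes E_{i_\ell}$ does not belong to $\fK$.

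The homomorphism $\Pi:=\pi_{i_1}\otimes\dots\otimes\pi_{i_\ell}$ maps $\fA^{\otimes\ell}$ onto a full matrix algebra with unit $E$. Hence the ideal $\Pi(\fK)$ is either zero or contains $E$. Suppose that $\Pi(T)=E$ with $T\in\fK$. Since $E_iXE_i-\pi_i(X)\in\fN$ for all $X\in\fA$, the element $T':=E-ETE$ is a sum of elementary tensors with a factor in $\fN$. Such tensors span a nilpotent ideal, so $T'$ is nilpotent. Then
\[
E=ETE\,(E+T'+T'^2+\cdots)\in\fK,
\]
which is a contradiction. Therefore $\fK\subset\ker\Pi$.

By multilinearity, $\fK$ is already the intersection of the kernels of the finitely many $\Psi_Y$ with $Y_j=\bF_{w_j}$, $w_j\in\cW$. On a finite-dimensional space, inclusion of kernels gives $\max_Y\|\Psi_Y(T)\|\ge c\|\Pi(T)\|$ for all $T$, where the maximum is over these $Y$. Take $T=\bF_{v_1}\otimes\dots\otimes\bF_{v_\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
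\emph{Step 1: upper bound on $\Lambda$.}
Write $\bF_a=\sum_i\pi_i(a)+\bR_a$ with $\bR_a\in\fN$, and expand the product, as is usual for reducible switched systems \cite{chitourmarg}. This gives
\begin{equation}\label{eq:expand}
\bF_v=\sum_{\ell=1}^{\bar n}\ \sum_{i_1,\dots,i_\ell}\ \sum_{v=v_1a'_1v_2\cdots a'_{\ell-1}v_\ell}
\pi_{i_\ell}(v_\ell)\bR_{a'_{\ell-1}}\cdots\bR_{a'_1}\pi_{i_1}(v_1),
\end{equation}
where the $a'_j$ are single events and the $v_j$ may be empty. Given $h'>h(\rho)$, choose $\mu_i$ with $\psi_i(\mu_i)\le h'$. If $v$ is admissible, \eqref{eq:up} gives $\|\pi_i(v_j)\|\le K_{\mu_i}e^{\mu_i\sigma+h'|v_j|}$. The number of terms in \eqref{eq:expand} is polynomial in $|v|$. Hence $\Lambda(\rho,\sigma)\le h'$, and so $\Lambda(\rho,\sigma)\le h(\rho)$.

\emph{Step 2: lower bound on $\Lambda$.}
Let $h:=h(\rho)$ be finite. Fix $i$ with $\inf\psi_i=h$ and drop the index. Since $\|\pi(v)\|\le C\|\bF_v\|$, it suffices to find admissible words on which $\|\pi(v)\|$ grows fast enough.

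Suppose first that the infimum is attained at $\mu_0$. Put $K:=K_{\mu_0+1}$. For small $\delta>0$, put $R:=3\delta^{-1}\log K$ and $\alpha^+:=\alpha^{\mu_0+\delta}$. By \eqref{eq:drift} with $\mu'=\mu_0$, the subwords of $\alpha^+$ satisfy $S\le R$. If $\mu_0=0$, then \eqref{eq:low} and $S(v)\ge-|v|$ give $\Lambda(\rho,R)\ge h-\delta$, as required.

If $\mu_0>0$, put also $\alpha^-:=\alpha^{\mu_0-\delta}$. By \eqref{eq:drift}, its subwords satisfy $S\ge-R$. By \eqref{eq:low}, the subwords of both paths satisfy
\begin{equation}\label{eq:both}
\|\pi(v)\|\ge K^{-2}e^{-\delta|S(v)|}\,e^{\mu_0S(v)+h|v|}.
\end{equation}
If $|S|\le R$ on all prefixes of one of the two paths, that path shows that $\Lambda(\rho,2R)\ge h$. Otherwise, let $v^\pm$ be the shortest prefix of $\alpha^\pm$ with $|S|>R$. Then
\[
-R-1\le S(v^+)<-R,\qquad R<S(v^-)\le R+1,\qquad |v^\pm|>R .
\]
For these two words, the factor $K^{-2}e^{-\delta|S|}$ in \eqref{eq:both} is bounded below independently of $\delta$.

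Take $\delta$ so small that $R\ge L$, and build a word $v$ from the empty word as follows. If the current value of $S$ is nonnegative, append $wv^+$. Otherwise append $wv^-$. Each time, $w\in\cW$ is chosen by \eqref{eq:quasi}. After each step $|S|\le R+L+1$, and on every prefix $|S|\le2(R+L+1)$. Each step adds more than $R$ letters, and it multiplies $\|\pi(v)\|e^{-\mu_0S(v)-h|v|}$ by at least a positive constant independent of $\delta$. The resulting words have nonzero products, so they are paths. Hence $\Lambda(\rho,4(R+L+1))\ge h-C/R$. As $R$ takes all large values, the bound follows.

Suppose now that the infimum is not attained. By convexity, $\psi$ decreases strictly to $h$. By \eqref{eq:drift} with $\mu'=\mu+1$, the function $S$ is bounded below on the subwords of $\alpha^\mu$. By \eqref{eq:low}, the prefixes of $\alpha^\mu$ thus grow at rate at least $\psi(\mu)>h$. By submultiplicativity, for every $k$ some subword $v$ of length $k$ has $\|\pi(v)\|\ge e^{hk}$. By \eqref{eq:drift} with $\mu'=0$, each subword $v'$ of $v$ satisfies
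\[
\mu S(v')\le c_1(3+2\mu)+(\psi(0)-h)k .
\]
Given $k$, a large $\mu$ therefore makes $v$ admissible with budget $2c_1+1$. Hence $\Lambda(\rho,2c_1+1)\ge h$.

We have shown that $\sup_\sigma\Lambda(\rho,\sigma)=h(\rho)$. By continuity of the $\psi_i$, this is negative exactly when each $\psi_i$ is negative at some $\mu>0$, that is, when $\rho<\rho^\star$. This proves ($i$).

\emph{Step 3: upper bound on $\Gamma$.}
Let $\rho<\rho^\star$ and $\hat\mu_i:=(m_i+M_i)/2$. We have $\psi_i\le0$ on $[m_i,M_i]$, and $\psi_i(\hat\mu_i)\le-\varepsilon$ for some $\varepsilon>0$ and all $i$. Applying \eqref{eq:up} at $m_i$, $M_i$, and $\hat\mu_i$ gives, for every real $t$,
\begin{equation}\label{eq:two}
S(v)\le t+2\ \Rightarrow\ \|\pi_i(v)\|\le Ce^{g_i(t)},\qquad
S(v)\le2\ \Rightarrow\ \|\pi_i(v)\|\le Ce^{-\varepsilon|v|}.
\end{equation}
Fix an admissible path and put $\bar b_k:=\lfloor b_k\rfloor$. For $k<l$, let $v_{kl}:=a_{k+1}\cdots a_{l-1}$ and $T_i(l,k):=\|\pi_i(v_{kl})\|$. By \eqref{eq:b}, $S(v_{kl})\le b_l-b_{k+1}\le\bar b_l-\bar b_k+2$. We claim that, for every integer $s$,
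\begin{equation}\label{eq:levels}
\sum_{k:\ k<l,\ \bar b_k=s}T_i(l,k)\le Ce^{g_i(\bar b_l-s)},\qquad
\sum_{l:\ l>k,\ \bar b_l=s}T_i(l,k)\le Ce^{g_i(s-\bar b_k)} .
\end{equation}
Let $k'$ be the last index in the first sum. By \eqref{eq:two}, $T_i(l,k')\le Ce^{g_i(\bar b_l-s)}$. Every other index $k$ in that sum has $S(v_{kk'})\le2$, and hence
\[
T_i(l,k)\le C\,T_i(l,k')\,T_i(k',k)\le Ce^{g_i(\bar b_l-s)}e^{-\varepsilon(k'-k)} .
\]
Summing over $k$ gives the first bound. The second follows in the same way by splitting at the first index of the sum.

For $\xi_0=0$, equation \eqref{eq:lifted} gives $y_{o,l}=D\omega_l+\sum_{k<l}\bH_{a_l}\bF_{v_{kl}}\bG\omega_k$. Insert \eqref{eq:expand}. Only active chains contribute, so $\Gamma=\|D\|$ if there are none. In general,
\[
\|\bH_{a_l}\bF_{v_{kl}}\bG\|\le C\sum_{\text{active chains}}\ \sum_{k=k_0<\dots<k_\ell=l}\ \prod_{j=1}^\ell T_{i_j}(k_j,k_{j-1}).
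\]
Group the terms according to the levels $u_j=\bar b_{k_j}$. For fixed $l$, sum successively over $k_0,\dots,k_{\ell-1}$ with the first bound in \eqref{eq:levels}. For fixed $k$, sum successively over $k_\ell,\dots,k_1$ with the second. Both the row sums and the column sums of the kernel are then at most $CZ$, where
\[
Z:=\sum_{\text{active chains}}\ \sum_{u\in\{0,\dots,\lfloor\sigma\rfloor\}^{\ell+1}}e^{\varphi(u)} .
\]
The Schur test gives $\Gamma(\rho,\sigma)\le\|D\|+CZ$.

For $u\in[0,\sigma]^{\ell+1}$, let $\chi^t$ be the profile with $\chi^t_j=1$ exactly when $u_j>t$. The difference $\chi^t_j-\chi^t_{j-1}$ has the sign of $u_j-u_{j-1}$ on an interval of length $|u_j-u_{j-1}|$, and it vanishes elsewhere. Hence
\begin{equation}\label{eq:layer}
\varphi(u)=\int_0^\sigma\varphi(\chi^t)\,dt\le\theta\sigma .
\end{equation}
This proves the upper bound in \eqref{eq:law}.

Under the hypothesis of ($iii$), choose $\eta>0$ so that all values other than $\theta$ are at most $\theta-\eta$. A chain with no profile of value $\theta$ contributes at most $(\sigma+1)^{\bar n+1}e^{(\theta-\eta)\sigma}$ to $Z$. Now let a chain have exactly one such profile $\chi$. For each $j$, we have $\chi^t\ne\chi$ on a set of measure at least $|u_j-\sigma\chi_j|$. So \eqref{eq:layer} improves to $\varphi(u)\le\theta\sigma-\eta\max_j|u_j-\sigma\chi_j|$. The sum of $e^{-\eta\max_j|u_j-\sigma\chi_j|}$ over all integer vectors $u$ is bounded uniformly in $\sigma$. Hence $Z\le Ce^{\theta\sigma}$.

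\emph{Step 4: lower bound on $\Gamma$.}
Take an active chain and a profile $\chi$ of value $\theta$, with $\chi$ constant if $\theta=0$. Call $j$ an \emph{ascent} if $\chi_j>\chi_{j-1}$ and a \emph{descent} if $\chi_j<\chi_{j-1}$. Ascents and descents alternate.

At a descent, $M_{i_j}$ is not truncated, since the value would then be negative. At an ascent, $m_{i_j}>0$. Indeed, if $m_{i_j}=0$, then $\theta>0$ forces a second ascent. The ascent $j$ is then next to a descent in the alternating list, and deleting both increases the value. Consequently $i_j$ is non-null in both cases, with $\psi_{i_j}(m_{i_j})=0$ at ascents and $\psi_{i_j}(M_{i_j})=0$ at descents.

Let $\sigma'>0$. At an ascent, apply \eqref{eq:drift} with $\mu=m_{i_j}$ and $\mu'=\hat\mu_{i_j}$. It shows that the prefixes of $\alpha^{\mu}$ satisfy $S(v)\ge c|v|-C$. Let $v_j$ be the shortest prefix with $S\ge\sigma'$. At a descent, the choice $\mu=M_{i_j}$ gives $S(v)\le C-c|v|$, and we let $v_j$ be the shortest prefix with $S\le-\sigma'$. For all other $j$, let $v_j$ be empty. In every case $S(v_j)$ is within $1$ of $\sigma'(\chi_j-\chi_{j-1})$, and \eqref{eq:low} gives
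\[
\|\pi_{i_j}(v_j)\|\ge c\,e^{\sigma'g_{i_j}(\chi_j-\chi_{j-1})}.
\]
Lemma~\ref{lem:connect} provides $v=w_0v_1w_1\cdots v_\ell w_\ell$ and $a$ with $\|\bH_a\bF_v\bG\|\ge ce^{\theta\sigma'}$. In particular, $va$ is a path. On all its prefixes, $S$ lies in $[-\chi_0\sigma'-C,\ (1-\chi_0)\sigma'+C]$, so $S\le\sigma'+2C$ on all its subwords.

Precede $va$ by one event that ends at its initial node, and continue it without losses. This path is admissible for $\sigma'=\sigma-2C-1$. A disturbance supported in its first period produces the output $H_aF_vG\omega_0$ during the event $a$. Hence $\Gamma(\rho,\sigma)\ge ce^{\theta\sigma}$, which completes ($ii$) and ($iii$).
\end{proof}

\begin{remark}
If $\theta>0$, then \eqref{eq:law} shows that the largest budget compatible with a gain $\gamma$ is $\theta^{-1}\log\gamma+O(\log\log\gamma)$ as $\gamma\to\infty$. The error is $O(1)$ under ($iii$). The zero $m_i$ plays a role similar to that of the root of the logarithmic moment generating function in queueing asymptotics \cite{glynn}.
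\end{remark}

With delays as in \cite{merco}, the number of measured outputs limits how often the budget can be profitably spent.

\begin{corollary}\label{cor:outputs}
Let $T_{mad}\le T_s$ and $0<\rho<\min\{1,\rho^\star\}$, and suppose that an active chain exists. Then $\theta\le n_y\max_im_i$. If $n_y=1$ and $\theta>0$, then $\theta=\max_im_i$ and $\Gamma(\rho,\sigma)\asymp e^{\theta\sigma}$.
\end{corollary}

\begin{proof}
Put the $F_a$ in block lower triangular form with irreducible diagonal blocks. Label each block by the index $i$ of the corresponding $\pi_i$. Let $\mathcal{V}_k$ be the invariant subspace spanned by the coordinates of the $k$-th and later blocks. Then $\fN\mathcal{V}_k\subset\mathcal{V}_{k+1}$. If block $k$ is not labeled $i$, then $E_i\mathcal{V}_k\subset\mathcal{V}_{k+1}$, and so $E_i\mathcal{V}_k=E_i\mathcal{V}_{k+1}$ because $E_i^2=E_i$. It follows that
\begin{equation}\label{eq:subseq}
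\text{every active chain is a subsequence of the list of labels.}
\end{equation}
The matrix $F_d-F_\star$ is analytic in $d$. Its rank is at most $n_y$, since it acts on $\xi$ only through $y-\hat y$. By analyticity, some $d$ makes all those diagonal blocks of $F_d-F_\star$ nonzero that do not vanish identically. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. So at most $n_y$ diagonal blocks of $F_a$ depend on $a$.

Every other block is irreducible and constant, hence scalar. Its $p_i$ is constant, and negative because $\rho<\rho^\star$. Thus $m_i=0$ for such a block. By \eqref{eq:subseq}, an active chain has at most $n_y$ positions with $m_{i_j}>0$, which gives the bound. If $n_y=1$ and $\theta>0$, a profile of value $\theta$ must ascend at the only such position and cannot descend. This determines the profile, so Theorem~\ref{th:main}($iii$) applies.
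\end{proof}

\subsection{Construction of the Lyapunov Function}
We now fix $\rho$, $\sigma$, and $\gamma$, and we turn to (P3). The Lyapunov function will be a maximum of quadratic forms, as in \cite{ahmadi}. The forms that take part in the maximum depend on the node and on the spent budget.

Let $U$ be an isometry from a Euclidean space onto the finite-dimensional space $(\ker G)^\perp$. For $\gamma>\|D\|$, define a symmetric matrix $\Omega_a$ by the finite-horizon linear-quadratic problem
\[
\begin{bmatrix}\xi\\\zeta\end{bmatrix}^{\!\top}\Omega_a\begin{bmatrix}\xi\\\zeta\end{bmatrix}
:=\max_{\omega:\ U^*\omega=\zeta}\big(\|H_a\xi+D\omega\|^2-\gamma^2\|\omega\|^2\big).
\]
The objective is uniformly concave in $\omega$. Hence $\Omega_a$ is well defined, Lipschitz in $a$ on each polytope, and continuous in $\gamma$ uniformly in $a$. Put
\[
\cM_a(P,P'):=\begin{bmatrix}F_a&GU\end{bmatrix}^{\top}P\begin{bmatrix}F_a&GU\end{bmatrix}-\begin{bmatrix}P'&0\\0&0\end{bmatrix}+\Omega_a .
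\]
Fix $\kappa_0$ such that $\|\cM_a(P,P')-\cM_{a'}(P,P')\|\le\kappa_0(1+\tr P)|a-a'|$ for all $P\ge0$ and all $a,a'$ in the same polytope. A \emph{$\delta$-grid} is a finite set of events that is $\delta$-dense in each polytope.

\begin{theorem}\label{th:lmi}
Let $0\le T_{mad}<\infty$, $\sigma\ge0$, $\gamma>0$, and let $\rho\in[0,1)$ be rational. The NCS is eISS with $\Gamma(\rho,\sigma)<\gamma$ if and only if $\gamma>\|D\|$ and there exist a $\delta$-grid and finitely many triples $(\cQ_i,s_i,P_i)$, each made of a node, a number in $[0,\sigma]$, and a matrix in $\mathcal{S}^n_+$, such that:
\begin{enumerate}[({A}1)]
\item every node occurs in a triple with $s_i=0$;
\item for each $i$ and each grid event $a$ with $a^+=\cQ_i$ and $s_i+S(a)\le\sigma$, there is $j$ with $\cQ_j=a^-$, $s_j\le\max\{0,s_i+S(a)\}$, and
\begin{equation}\label{eq:lmi}
\cM_a(P_i,P_j)+\kappa_0\delta(1+\tr P_i)I<0 .
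\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} The quantities $a^\pm$ and $S(a)$ are constant on each polytope. By the choice of $\kappa_0$, (A2) therefore holds for all events, with \eqref{eq:lmi} replaced by $\cM_a(P_i,P_j)\le-2\varepsilon I$ for one $\varepsilon>0$. By continuity, $\cM_a(P_i,P_j)\le-\varepsilon I$ when $\gamma$ is replaced by some $\gamma'\in(\|D\|,\gamma)$. For $b\in[0,\sigma]$, define
\[
V(\xi,\cQ,b):=\max\{\xi^\top P_i\xi:\ \cQ_i=\cQ,\ s_i+b\le\sigma\}.
\]
By (A1) the maximum is over a nonempty set, so $c|\xi|^2\le V\le C|\xi|^2$.

Along an admissible path, put $V_k:=V(\xi_k,a_k^-,b_k)$ and let $i$ attain $V_{k+1}$. Then $s_i+S(a_k)+b_k\le s_i+b_{k+1}\le\sigma$. So (A2) applies, and its index $j$ satisfies $s_j+b_k\le\sigma$. Thus $\xi_k^\top P_j\xi_k\le V_k$. Since $G\omega_k=GUU^*\omega_k$, we obtain
\[
V_{k+1}-V_k\le-\varepsilon|\xi_k|^2-\|y_{o,k}\|^2+\gamma'^2\|\omega_k\|^2 .
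\]
Taking $\omega=0$ gives $\Lambda(\rho,\sigma)<0$. Summing over $k$ gives $\Gamma(\rho,\sigma)\le\gamma'<\gamma$.

\emph{Necessity.} Considering the first period shows that $\|D\|\le\Gamma(\rho,\sigma)<\gamma$. For an infinite admissible path $\alpha$, put
\[
J_\alpha(\xi_0,\omega):=\sum_{k\ge0}\big(\|y_{o,k}\|^2+2\varepsilon|\xi_k|^2-(\gamma^2-2\varepsilon)\|\omega_k\|^2\big).
\]
By eISS, $\sum_k|\xi_k|^2\le C(|\xi_0|^2+\|\omega\|^2)$ uniformly in $\alpha$. Hence, for small $\varepsilon>0$, we have $J_\alpha(0,\omega)\le-\varepsilon\|\omega\|^2$ for all $\alpha$. It follows that $\sup_\omega J_\alpha(\xi_0,\omega)=\xi_0^\top P_\alpha\xi_0$, with $2\varepsilon I\le P_\alpha\le CI$.

Let $s(\alpha)\in[0,\sigma]$ be the maximum of $S$ over the prefixes of $\alpha$, including the empty one. It takes finitely many values because $\rho$ is rational. If $a$ ends at the initial node of $\alpha$ and $s(\alpha)+S(a)\le\sigma$, then $a\alpha$ is admissible and $s(a\alpha)=\max\{0,s(\alpha)+S(a)\}$. Separating the first term of $J_{a\alpha}$ and using $\|\omega_0\|\ge|U^*\omega_0|$ gives
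\[
\cM_a(P_\alpha,P_{a\alpha})\le-2\varepsilon I .
\]
The $P_\alpha$ form a bounded set. So there are finitely many admissible paths $\alpha_i$ such that each admissible $\alpha$ shares its initial node and its value of $s$ with some $\alpha_j$ satisfying $\|P_\alpha-P_{\alpha_j}\|\le\varepsilon$. Let $\cQ_i$ be the initial node of $\alpha_i$, and put $s_i:=s(\alpha_i)$ and $P_i:=P_{\alpha_i}$. Paths without losses yield (A1). Approximating $a\alpha_i$ by some $\alpha_j$ yields $\cM_a(P_i,P_j)\le-\varepsilon I$. This implies \eqref{eq:lmi} for every sufficiently fine grid.
\end{proof}

\begin{remark}
Once the grid, the pairs $(\cQ_i,s_i)$, and the assignment $(i,a)\mapsto j$ are fixed, \eqref{eq:lmi} is a finite system of LMIs. By Remark~\ref{rem:mansd}, Theorem~\ref{th:lmi} covers the setting of \cite{merco}. Whenever the conclusions of \cite[Theorem~1]{merco} hold with some gain, for whatever reason, \eqref{eq:lmi} certifies every larger gain.
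\end{remark}

\section{LMI-Based Algorithm for Trade-off Curves}
The conditions of Theorem~\ref{th:lmi} must be solved anew for each budget. In contrast, $\rho^\star$ and $\theta$ depend only on the signs of the $\psi_i$ and on the active chains. These signs can be tested by the path-complete inequalities of \cite{ahmadi}, in which $\sigma$ does not appear.

Fix a non-null $i$, and values of $\rho$ and $\mu$. Identify $\fS_i$ with a full matrix algebra and put $X_a:=e^{-\mu S(a)}\pi_i(a)$. Let $\kappa_1$ satisfy $\|X_a^*PX_a-X_{a'}^*PX_{a'}\|\le\kappa_1\tr(P)|a-a'|$ on each polytope, for all Hermitian $P\ge0$.

\begin{proposition}\label{prop:test}
We have $\psi_i(\mu)<0$ if and only if there are a $\delta$-grid and finitely many Hermitian $P_j>0$ such that, for each $j$ and each grid event $a$, some $j'$ satisfies
\begin{equation}\label{eq:test}
X_a^*P_jX_a-P_{j'}+\kappa_1\delta\tr(P_j)I<0 .
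\end{equation}
If $\psi_i(\mu)<0$, one family $\{P_j\}$ works for all sufficiently fine grids.
\end{proposition}

\begin{proof}
The joint spectral radius of the $X_a$ is $e^{\psi_i(\mu)}$. Under \eqref{eq:test}, every $X_a$ contracts $\max_j\xi^*P_j\xi$ by a common factor less than one. Conversely, let $\psi_i(\mu)<0$. For $\alpha\in\cE^{\N_0}$, let $P_\alpha$ be the sum of $X_v^*X_v$ over the prefixes $v$ of $\alpha$. These matrices are uniformly bounded, and $P_{a\alpha}=I+X_a^*P_\alpha X_a$. A finite $\frac12$-net of them satisfies \eqref{eq:test} for all small $\delta$.
\end{proof}

\begin{algorithm}[H]
\caption{Stage $k$ of the approximation, for given $T_{mad}$ and $\rho$}
\begin{algorithmic}[1]
\State Take as input the decomposition \eqref{eq:wedderburn} and the active chains, and choose a $2^{-k}$-grid.
\For{each non-null index $i$}
\State Find all $\mu\in\{j2^{-k}:1\le j\le4^k\}$ for which \eqref{eq:test} is feasible with at most $k$ matrices.
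\State If there is none, \Return ``not certified''. Otherwise call the smallest $\hat m_i$ and the largest $\hat M_i$.
\EndFor
\State Set $(\hat m_i,\hat M_i):=(0,2^k)$ for each null index $i$.
\State \Return ``resilient'' and, if an active chain exists, the value $\hat\theta$ of Definition~\ref{def:theta} computed from the $\hat m_i,\hat M_i$.
\end{algorithmic}
\end{algorithm}

By Proposition~\ref{prop:test}, Algorithm~1 never certifies a ratio $\rho\ge\rho^\star$, and it certifies each $\rho<\rho^\star$ at all large stages. Sweeping $\rho$ and $T_{mad}$ therefore approaches the trade-off curve $\min\{1,\rho^\star\}$ pointwise from below. Moreover, $\hat m_i$ and $\hat M_i$ converge from inside to the endpoints of $\{\psi_i<0\}$, taken before truncation. The value of a profile is nondecreasing in the $m_i$ and nonincreasing in the $M_i$, and $\theta$ is unchanged if a truncated $M_i$ is increased. Hence $\hat\theta\ge\theta$ and $\hat\theta\to\theta$.

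\begin{remark}
Line 3 enumerates the assignments $(j,a)\mapsto j'$, and we make no claim of efficiency. The decomposition \eqref{eq:wedderburn} is assumed to be known exactly, since it may change under small perturbations of the data.
\end{remark}

\section{Examples}
All values in this section are obtained analytically. We take $T_s=1$ and $T_{mad}=0$, so the only events are the loss $\star$ and the immediate delivery $0$.

\subsubsection*{A scalar loop}
Consider $\dot x=(\log\lambda)(x-\kappa\hat y)+\omega$ and $y=y_o=x$, with $0<\lambda\ne1$ and $\kappa\notin\{0,1\}$. A delivery followed by $j$ losses multiplies $x$ by $\beta_j:=\kappa-(\kappa-1)\lambda^{j+1}$. The eigenvectors of $F_\star$ are $(1,0)$ and $(\kappa,1)$. The matrix $F_0$ maps both to nonzero multiples of $(\beta_0,1)$, which is parallel to neither. So the pair is irreducible, and the one-block chain is active. Splitting words at the deliveries gives
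\[
p(\mu)=\sup_{j\ge0}\frac{\log|\beta_j|-\mu j}{j+1}.
\]
An initial run of losses is accounted for by the limit $j\to\infty$. We examine three choices of the parameters.

First, let $\lambda\ge2$ and $\kappa=\lambda/(\lambda-1)$. Then $\beta_0=0$, and $|\beta_j|=\lambda+\dots+\lambda^j\le\lambda^{2j-1}$ for $j\ge1$. Alternating deliveries and losses is destabilizing. Hence the MANSD is zero, and no analysis in the model of \cite{merco} can certify any jamming. For $\rho\in[\frac13,\frac12)$ and $j\ge1$, we have $j-\rho(j+1)\ge(2j-1)(1-2\rho)$. This inequality and the bound on $|\beta_j|$ are both equalities at $j=1$. So $\psi(\mu)<0$ exactly when $\mu>\log\lambda/(1-2\rho)$. For $\rho\ge\frac12$, the term $j=1$ keeps $\psi$ positive. Therefore
\[
\rho^\star=\tfrac12,\qquad \Gamma(\rho,\sigma)\asymp\lambda^{\sigma/(1-2\rho)}\quad\text{for }\rho\in[\tfrac13,\tfrac12).
\]

Second, let $\lambda=2$ and $\kappa=9/8$. Then $\beta_0=7/8$, and $|\beta_j|\le\beta_02^{j-1}$ for $j\ge1$. Thus $p(\mu)=\max\{\log\beta_0,\log2-\mu\}$ and $h(\rho)=(1-\rho)\log\beta_0+\rho\log2$. An admissible word of length $k$ with $N\le\sigma+\rho k$ losses contains at least $N(1-\rho)/\sigma$ runs of losses. Its product therefore has norm at most $C\beta_0^{k-N}2^{N-N(1-\rho)/\sigma}$. For $\sigma\ge1$, this gives $\Lambda(\rho,\sigma)\le h(\rho)-\rho(1-\rho)(\log2)/\sigma$. So the order $1/\sigma$ in Theorem~\ref{th:main}($i$) is optimal.

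Third, let $\lambda=1/2$ and $\kappa=-1/2$. Then $|\beta_j|\le1/2$, so $p(\mu)=-\mu$ for $\mu\le\log2$, and $\theta=0$ for all $\rho\in(0,1)$. Holding a nonzero sample for $\lfloor\sigma\rfloor$ periods gives $\Gamma(\rho,\sigma)\ge c\sqrt\sigma$. So the uniqueness hypothesis in Theorem~\ref{th:main}($iii$) cannot be dropped.

\subsubsection*{A cascade in which the budget is spent twice}
For $0<\varepsilon<\log2$, consider
\[
\dot x_1=(\log2)(x_1-2\hat y_1)+\omega,\qquad
\dot x_2=-\varepsilon x_2+x_1,\qquad
\dot x_3=(\log3)(x_3-\tfrac32\hat y_2)+x_2,
\]
with $y=(x_1,x_3)$ and $y_o=x_3$. The diagonal blocks are $(x_1,\hat y_1)$, $x_2$, and $(x_3,\hat y_2)$. The outer ones are scalar loops of the first kind above, and $p_2\equiv-\varepsilon$. Hence $\rho^\star=\frac12$. At $\rho=\frac13$,
\[
m_1=3\log2,\qquad m_2=0,\qquad M_2=3\varepsilon,\qquad m_3=3\log3,
\]
while $M_1$ and $M_3$ are truncated.

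We check that the chain $(1,2,3)$ is active. Let $Z_1,Z_2,Z_3$ be the spectral projections of $F_\star$ for its simple eigenvalues $2$, $e^{-\varepsilon}$, $3$. Each $Z_i$ is an idempotent of $\fA$ with $\pi_j(Z_i)=0$ for $j\ne i$. Expanding $Z_i=Z_i^{\bar n}$ shows that $Z_i$ lies in the ideal generated by $E_i$. The matrix $Y:=F_\star^{-1}F_0-I\in\fA$ maps $(x,\hat y)$ to $(0,y-\hat y)$. Let $r_i$ and $l_i$ be the right and left eigenvectors, normalized to have $x_i$-component one. Direct computation gives
\[
l_2^\top Yr_1=\frac{-2\log2}{\varepsilon(\varepsilon+\log2)},\qquad
l_3^\top Yr_2=\frac{3}{2(\varepsilon+\log3)},\qquad l_1^\top G\ne0,\qquad H_\star r_3\ne0 .
\]
Thus $H_\star Z_3YZ_2YZ_1G\ne0$. Expanding the factors along \eqref{eq:wedderburn} shows that some active chain contains $(1,2,3)$. By \eqref{eq:subseq}, it equals $(1,2,3)$.

The only optimal profile is $(0,1,0,1)$ on this chain. So $\theta=m_1-M_2+m_3$, and
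\[
\Gamma(\tfrac13,\sigma)\asymp(6e^{-\varepsilon})^{3\sigma}.
\]
This is exponentially larger than the amplification $3^{3\sigma}$ available in the worst single block. The jammer amplifies the disturbance in the first loop, recovers its budget while the disturbance is stored in $x_2$, and then attacks the second loop.

For comparison, take any function comparable to $|\xi|^2$ that is multiplied by at most $\eta_0$ at a delivery and by at most $\eta_1$ at a loss. The spectra of $F_0$ and $F_\star$ force $\eta_0\ge e^{-2\varepsilon}$ and $\eta_1\ge9$. The usual test $\eta_0^{1-\rho}\eta_1^\rho<1$ then requires $\rho<\varepsilon/(\varepsilon+\log3)$. This bound tends to zero with $\varepsilon$, whereas $\rho^\star=\frac12$.

\section{Conclusion}
For linear NCSs with periodic sampling, time-stamped packets, and bounded delays, we found the critical jamming ratio and, below it, the exact exponential growth rate of the $\mathcal{L}_2$-gain in the jamming budget. For a fixed budget and a rational ratio, eISS with a strict gain bound was shown to be equivalent to the feasibility of some finite system of LMIs from an explicit family.

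We have not determined the polynomial factor when an active chain has several optimal profiles, nor the growth of the gain at the critical ratio. Attack models with separate budgets for frequency and duration also remain to be treated exactly.

\end{document}
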